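\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\BB}{\mathbb B}
\DeclareMathOperator{\dist}{dist}

\title[Instability of least squares on arbitrary domains]{Instability of Least Squares Approximation under Random Sampling on Arbitrary Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $P_m^n$ be the least squares approximation of total degree $m$ from $n$ i.i.d.\ samples of a compactly supported probability measure on $\R^d$. The maximum $K(m)$ of the reciprocal Christoffel function is known to give a sampling rate that suffices for stability. We prove that $K$ also determines how unstable $P_m^n$ is below that rate: if $n=k^dK(m/k)$, then the logarithm of the condition number is of order $k$, up to logarithmic factors. Nothing is assumed about the shape of the support, and the measure may have any density in $L^q$, $q>1$. For the uniform measure on any convex body we remove the logarithmic factors. As a consequence we obtain an impossibility theorem for recovering analytic functions in every dimension, and show that least squares attains its exponent. The main step is an uncertainty principle for polynomials on arbitrary sets, proved by taking approximate roots of polynomials.
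\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setup}
Let $\rho$ be a probability measure on $\R^d$ with compact support $X$, and let $x_1,\dots,x_n$ be independent points with law $\rho$. We write $\PP_m$ for the polynomials of total degree at most $m$ with complex coefficients, and $N=\binom{m+d}{d}$. Put
\[
\|f\|^2=\int_X|f|^2\,d\rho,\qquad \|f\|_{n,2}^2=\frac1n\sum_{i=1}^n|f(x_i)|^2,
\]
and let $\|f\|_\infty=\sup_X|f|$ and $\|f\|_{n,\infty}=\max_i|f(x_i)|$. The least squares approximation $P_m^n(f)$ minimizes $\|p-f\|_{n,2}$ over $p\in\PP_m$. Three quantities measure its stability:
\[
\kappa_2=\sup_h\frac{\|P_m^n(h)\|}{\|h\|_{n,2}},\qquad
\kappa_\infty=\sup_h\frac{\|P_m^n(h)\|_\infty}{\|h\|_{n,\infty}},\qquad
B(n,m)=\sup_{p\in\PP_m}\frac{\|p\|_\infty}{\|p\|_{n,\infty}}.
\]
All three are set to $\infty$ if a nonzero $p\in\PP_m$ vanishes at every node. The symbol $\kappa$ stands for any one of them.

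\subsubsection{Sampling rate and stability}
Let $L_1,\dots,L_N$ be an orthonormal basis of $\PP_m$ in $L^2(\rho)$. Define
\[
K(m)=\sup_{x\in X}\sum_{i=1}^N|L_i(x)|^2=\sup_{p\in\PP_m}\frac{\|p\|_\infty^2}{\|p\|^2}.
\]
We index $K$ by the degree. Cohen, Davenport and Leviatan \cite{CDL} proved that $\kappa_2$ is bounded with high probability once $n\ge CK(m)\log n$. The growth of $K$ has since been computed for many domains \cite{DP,DC}; see also the survey \cite{Adcock}.

Below this rate, the size of $\kappa$ has been studied mainly on an interval. For $n$ equispaced points, Coppersmith and Rivlin \cite{CR} proved $\log B(n,m)\asymp m^2/n$, and Rakhmanov \cite{Rakh} obtained sharp pointwise bounds. Adcock, Platte and Shadrin \cite{APS} extended the lower bound to points equidistributed with respect to a Jacobi weight whose larger exponent is $\gamma>-1/2$. Xu and Zhang \cite{XZ} treated random points. For the same weights, $m\asymp n^\tau$ and $0<s<2(1+\gamma)\tau-1$, they showed that
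\begin{equation}\label{eq:XZ}
\log\kappa_2\ge c\,n^{\frac{2(1+\gamma)\tau-1-s}{1+2\gamma}}
\end{equation}
with probability $1-O(n^{-s})$. Here $K(m)\asymp m^{2(1+\gamma)}$, so the rate of \cite{CDL} is also necessary for these weights.

The proofs in \cite{APS,XZ} compare the ordered nodes with the zeros of a Chebyshev polynomial. They give only lower bounds, and they have no analogue for $d\ge2$. The multivariate results that we know concern sets of nodes with bounded condition number: their existence on convex bodies \cite{DaiP}, and the density they must have \cite{BOC,Huang}. This leaves the following question.

\textbf{Question I.} \emph{For a general measure in several variables, how large is $\kappa$ when $n$ is smaller than $K(m)$? Which features of the domain and of the measure decide the answer?}

\subsubsection{Impossibility theorem}
Let $E\subset\C^d$ be a compact set containing $X$ in its interior. Let $\mathcal B(E)$ consist of the continuous functions on $E$ that are holomorphic in the interior, with norm $\|f\|_E=\sup_E|f|$. An \emph{approximation procedure} is a map $\phi_n:C(X)\to C(X)$, possibly nonlinear, that uses only the values at the nodes. Its condition number is
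\[
\kappa_\infty(\phi_n)=\sup_{f}\lim_{\delta\to0^+}\sup_{0<\|h\|_{n,\infty}\le\delta}
\frac{\|\phi_n(f+h)-\phi_n(f)\|_\infty}{\|h\|_{n,\infty}}.
\]
Suppose that, for some $M>0$, $\sigma>1$ and $\tau>0$,
\begin{equation}\label{eq:acc}
\|f-\phi_n(f)\|_\infty\le M\sigma^{-n^\tau}\|f\|_E\qquad\text{for all }f\in\mathcal B(E).
\end{equation}
For equispaced points in $[-1,1]$ and $1/2<\tau\le1$, Platte, Trefethen and Kuijlaars \cite{PTK} proved that \eqref{eq:acc} forces $\log\kappa_\infty(\phi_n)\ge cn^{2\tau-1}$. The papers \cite{APS,XZ} give the corresponding statements for Jacobi weights.

\textbf{Question II.} \emph{What is the impossibility theorem on a general domain in $\R^d$, and does some method attain it?}

\subsection{Our contribution}
Let $Z(p)\subset\C^d$ denote the zero set of $p$. We call $\rho$ \emph{admissible} if there are $A\ge1$ and $\alpha>0$ such that
\begin{equation}\label{eq:adm}
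\rho\{x:\dist(x,Z(p))\le\delta\}\le Am^A\delta^\alpha
\qquad(m\ge1,\ 0\ne p\in\PP_m,\ \delta>0).
\end{equation}
This places no restriction on the boundary of $X$. By Lemma \ref{lem:adm}, every compactly supported density in $L^q(\R^d)$, $q>1$, is admissible. So are singular measures such as the Cantor measure.

\subsubsection{Answer for Question I}
Up to logarithmic factors, only the dimension and the function $K$ matter. The condition number at degree $m$ is governed by $K$ at a lower degree $j$.

\begin{theorem}\label{thm:main}
Let $\rho$ be admissible. There are $c,C>0$, depending only on $\rho$, with the following properties. Let $3\le j\le m$ be integers, and put $k=m/j$ and $L=\log K(m)$.
\begin{enumerate}
\item[(i)] If $n\ge Ck^dK(j)\log m$, then with probability at least $1-\exp\bigl(-cn/(k^dK(j))\bigr)$,
\[
\kappa\le\sqrt n\,\exp(CkL\log m).
\]
\item[(ii)] If $k\ge CL$ and $n\le c(k/L)^dK(j)$, then with probability at least $1-\exp(-c(k/L)^d)$,
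\[
\kappa\ge\exp(ck).
\]
\item[(iii)] If the nodes have law $\rho$ but are arbitrarily dependent, then \textup{(ii)} holds with probability at least $1-Cn/((k/L)^dK(j))$.
\end{enumerate}
\end{theorem}

On convex bodies the logarithmic factors can be removed. This gives a two-sided Coppersmith--Rivlin inequality for random points in every dimension.

\begin{theorem}\label{thm:convex}
Let $\rho$ be the uniform measure on a convex body in $\R^d$. There are $c,C>0$, depending only on $d$, such that the following holds for integers $j\ge C$ and $m$ with $k=m/j\ge C$.
\begin{enumerate}
\item[(i)] If $n\ge C(k^d+\log m)K(j)$, then $B(n,m)\le e^{Ck}$ with probability at least $1-e^{-cn/K(j)}$.
\item[(ii)] If $n\le ck^dK(j)$, then $B(n,m)\ge e^{ck}$ with probability at least $1-e^{-ck^d}$.
\end{enumerate}
\end{theorem}

When $K$ grows like a power, these results take an explicit form. For $\theta>d$ put
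\begin{equation}\label{eq:lambda}
\lambda=\Bigl(\frac{m^\theta}{n}\Bigr)^{\frac1{\theta-d}},\qquad
\beta=\frac{\theta\tau-1}{\theta-d}.
\end{equation}

\begin{corollary}\label{cor:power}
Let $\rho$ be admissible and $\theta>d$.
\begin{enumerate}
\item[(a)] If $K(m)=m^{\theta+o(1)}$ and $m=n^{\tau+o(1)}$ with $1/\theta<\tau<1/d$, then almost surely $\log\kappa=n^{\beta+o(1)}$.
\item[(b)] If $K(m)\asymp m^\theta$ and $m^d(\log m)^2\le n\le m^\theta(\log m)^{-2\theta}$, then for large $m$, with probability at least $1-1/m$,
\[
c\lambda(\log m)^{-\frac d{\theta-d}}\le\log\kappa\le C\lambda(\log m)^{2+\frac1{\theta-d}}.
\]
\item[(c)] If $\rho$ is uniform on a convex body, $K(m)\asymp m^\theta$, $n\ge Cm^d$ and $\lambda\ge C\log m$, then $c\lambda\le\log\kappa\le C\lambda$ with probability at least $1-2e^{-c\lambda^d}$.
\end{enumerate}
\end{corollary}

For $d=1$ and $\theta=2(1+\gamma)$, the number $\beta$ is the exponent in \eqref{eq:XZ} with $s=0$. Thus that exponent is sharp, and it is an instance of a general law.

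\subsubsection{Answer for Question II}

\begin{theorem}\label{thm:imp}
Let $\rho$ be admissible with $K(m)=m^{\theta+o(1)}$, $\theta>d$. Fix $E$, $M>0$, $\sigma>1$ and $1/\theta<\tau<1/d$, and let $\beta$ be as in \eqref{eq:lambda}. Almost surely, for all large $n$:
\begin{enumerate}
\item[(i)] every approximation procedure satisfying \eqref{eq:acc} has $\log\kappa_\infty(\phi_n)\ge n^{\beta-o(1)}$;
\item[(ii)] least squares, with a suitable degree $m\asymp n^\tau$, satisfies \eqref{eq:acc} and has $\log\kappa_\infty\le n^{\beta+o(1)}$.
\end{enumerate}
If $\rho$ is uniform on a convex body and $K(m)\asymp m^\theta$, the two bounds improve to $cn^\beta$ and $Cn^\beta$, with constants independent of $n$ and of the procedure.
\end{theorem}

\begin{remark}
By Theorem \ref{thm:main}(iii), the bound $n^{\beta-o(1)}$ also holds, with probability tending to one, for dependent nodes with law $\rho$. Stratified sampling, Latin hypercubes and randomized quasi-Monte Carlo points therefore cannot improve the exponent of independent sampling.
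\end{remark}

\begin{remark}
We do not determine the best constants, or the best powers of the logarithms in Theorem \ref{thm:main}. That theorem assumes nothing about the growth of $K$. Its two bounds are close when $L$ is small compared with $k$, as happens for polynomially growing $K$.
\end{remark}

The main difficulty is Theorem \ref{thm:main}(i), since on an arbitrary set there is no local model with which to compare. We prove instead an uncertainty principle (Theorem \ref{thm:unc}): a subspace of $\PP_m$ whose elements are exponentially small, at level $K(m)^{-Ck}$, outside a set $F$ has dimension at most $Ck^dK(j)\rho(F)$. To pass from degree $m$ to degree $j$, we construct a polynomial that imitates $p^{1/k}$.

Several ingredients are borrowed. The use of H\"ormander's estimate with the weight $|p|^{-2/k}$ goes back to Bombieri \cite{Bomb} and Skoda \cite{Skoda}, and it underlies Demailly's approximation theorem \cite{Dem}. Estimating singular values through a triangular determinant is familiar from greedy algorithms \cite{DPW}. The lower bounds follow the idea in \cite{CR,APS} of placing zeros at the nodes of an undersampled region. On convex bodies we use the local geometry of Dubiner \cite{Dub,DaiP} and the inscribed ellipses of Sarantopoulos \cite{Sar}.

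\subsection{Organization}
Section \ref{sec:pre} contains notation and elementary lemmas. Section \ref{sec:unc} proves the uncertainty principle. Theorems \ref{thm:main} and \ref{thm:convex} are proved in Sections \ref{sec:main} and \ref{sec:convex}. Section \ref{sec:imp} deduces Corollary \ref{cor:power} and Theorem \ref{thm:imp}, and Section \ref{sec:ex} lists examples.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
In Sections \ref{sec:pre}--\ref{sec:main}, constants depend only on $\rho$. The constants $c,C$ may change from line to line. We fix $m\ge3$ and abbreviate $\Lambda=K(m)$. Integrating $\sum|L_i|^2$ gives $\Lambda\ge N\ge m+1$. Hence every constant and every fixed power of $m$ is bounded by a fixed power of $\Lambda$.

For a subspace $W\subset\PP_m$, let $K_W(x)=\sup\{|p(x)|^2:p\in W,\ \|p\|=1\}$. This equals $\sum_i|e_i(x)|^2$ for any orthonormal basis $(e_i)$ of $W$. The closed ball in $\C^d$ is denoted by $\BB(x,r)$.

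Let $p\in\PP_m$. The maximum principle on complex lines gives
\begin{equation}\label{eq:BW}
\sup_{\BB(x,R)}|p|\le(R/r)^m\sup_{\BB(x,r)}|p|\qquad(R\ge r).
\end{equation}
If $\dist(x,Z(p))\ge\delta$, then factoring $p$ on complex lines through $x$ gives
\begin{equation}\label{eq:factor}
|\partial_ip(x)|\le\frac m\delta|p(x)|,\qquad
\sup_{\BB(x,r)}|p|\le\Bigl(1+\frac r\delta\Bigr)^m|p(x)|.
\end{equation}

\subsection{Admissible measures}
An admissible measure gives no mass to the zero set of a nonzero polynomial. Thus $\|\cdot\|$ is a norm on $\PP_m$, and $K(m)<\infty$.

\begin{lemma}\label{lem:adm}
A compactly supported probability measure $\rho$ is admissible if it has a density in $L^q(\R^d)$ for some $q>1$. It is also admissible if $\rho(\BB(x,\delta))\le C\delta^{d-1+\alpha}$ for some $\alpha>0$ and all $x,\delta$.
\end{lemma}

\begin{proof}
We may assume $\delta\le1$. Fix a real cube containing the real points within distance $1$ of $X$, and let $T_\delta$ be the set of its points within distance $\delta$ of $Z(p)$. We show that its Lebesgue measure satisfies $|T_\delta|\le CNm^2\delta$.

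Let $0\ne g\in\PP_m$ and $t>0$. On almost every line in the $i$th coordinate direction, $g$ has at most $m$ complex roots, and $|\partial_ig|>t|g|$ can hold only within distance $m/t$ of one of them. So this inequality holds on a subset of the cube of measure at most $Cm^2/t$. Apply this to every nonzero derivative $g$ of $p$, including $p$ itself, and to every $i$. Outside a set of measure $CNm^2/t$, we then have $p(x)\ne0$ and $|\partial^\nu p(x)|\le t^{|\nu|}|p(x)|$ for all multi-indices $\nu$. With $t=1/(2d\delta)$, Taylor's formula gives $|p(z)-p(x)|\le(e^{1/2}-1)|p(x)|$ on $\BB(x,\delta)$. Hence $x\notin T_\delta$, which proves the bound.

The first assertion now follows from H\"older's inequality. For the second, take a maximal $\delta$-separated subset of $T_\delta\cap X$. The real balls of radius $\delta/2$ about its points have disjoint interiors and lie in $T_{2\delta}$. There are thus at most $CNm^2\delta^{1-d}$ such points, and the balls of radius $\delta$ about them cover $T_\delta\cap X$.
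\end{proof}

From now on $\rho$ is admissible. The next lemma derives a Markov inequality from the definition of $K$.

\begin{lemma}\label{lem:markov}
There is a constant $a>0$ such that, with $r_0=\Lambda^{-a}$,
\[
|p(z)-p(x)|\le\tfrac14\|p\|_\infty\qquad(p\in\PP_m,\ x\in X,\ z\in\BB(x,r_0)).
\]
\end{lemma}

\begin{proof}
Let $g=\partial_ip$. By \eqref{eq:adm} and \eqref{eq:factor}, $|g|\le m\|p\|_\infty/\delta$ on $X$ outside a set of measure $Am^A\delta^\alpha$. Therefore
\[
\|g\|_\infty^2\le\Lambda\|g\|^2\le\Lambda(m/\delta)^2\|p\|_\infty^2+\Lambda Am^A\delta^\alpha\|g\|_\infty^2.
\]
Choose $\delta$ so that $\Lambda Am^A\delta^\alpha=1/2$. We obtain $\|\partial_ip\|_\infty\le\Lambda^C\|p\|_\infty$. Iterating this and using Taylor's formula gives $|p(z)-p(x)|\le(e^{d\Lambda^C|z-x|}-1)\|p\|_\infty$.
\end{proof}

\subsection{Relations between the condition numbers}
The operator $P_m^n$ fixes $\PP_m$ and does not increase $\|\cdot\|_{n,2}$. Hence $\kappa_2=\sup_{p\in\PP_m}\|p\|/\|p\|_{n,2}$, as in \cite{XZ}, and
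\begin{equation}\label{eq:rel}
B(n,m)\le\kappa_\infty\le\sqrt{\Lambda}\,\kappa_2,\qquad
\max(\kappa_2,\kappa_\infty)\le\sqrt n\,B(n,m).
\end{equation}
We shall twice apply the following observation to singular values.

\begin{lemma}\label{lem:sv}
If $M$ numbers in $[0,U]$ have product at least $u^M$, where $u>0$, then at least $M/2$ of them are at least $u^2/U$.
\end{lemma}

\begin{proof}
Clearly $u\le U$. If $t>M/2$ of the numbers were smaller than $u^2/U$, the product would be smaller than $U^M(u/U)^{2t}\le u^M$.
\end{proof}

\section{Polynomials concentrated on small sets}\label{sec:unc}

Throughout this section and the next, $3\le j\le m$ and $k=m/j$.

\subsection{The uncertainty principle}

\begin{theorem}\label{thm:unc}
There is a constant $C_1>0$ with the following property. Let $W\ne\{0\}$ be a subspace of $\PP_m$, and let $F\subset X$ be a Borel set such that
\begin{equation}\label{eq:conc}
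|p(x)|\le\Lambda^{-C_1k}\|p\|_\infty\qquad(p\in W,\ x\in X\setminus F).
\end{equation}
Then
\[
\rho(F)\ge\frac{3}{8K(j)}\left\lceil\frac{\dim W}{(4dk)^d}\right\rceil.
\]
\end{theorem}

The case $\dim W=1$ is a Remez inequality for arbitrary sets. The relation between Remez and Nikolskii inequalities at the same degree is studied in \cite{TT}; here the two degrees differ.

\begin{corollary}
If $\rho(F)<3/(8K(j))$, then $\|p\|_\infty\le K(m)^{C_1m/j}\sup_{X\setminus F}|p|$ for all $p\in\PP_m$.
\end{corollary}

\subsection{Approximate roots of a polynomial}
We use the following form of H\"ormander's estimate.

\begin{theorem}[{\cite[Theorem 4.4.2]{Hor}}]\label{thm:hor}
Let $\psi$ be plurisubharmonic on $\C^d$, and let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\psi}\,dV<\infty$. Then there is $h\in L^2_{\rm loc}$ with $\bar\partial h=g$ and
\[
\int_{\C^d}|h|^2e^{-\psi}(1+|z|^2)^{-2}\,dV\le\int_{\C^d}|g|^2e^{-\psi}\,dV.
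\]
\end{theorem}

\begin{lemma}\label{lem:root}
There are constants $b,C_1>0$ with the following property. Let $p\in\PP_m$ and $y\in X$ satisfy $\|p\|_\infty=|p(y)|=1$. Suppose that $|p|\le\Lambda^{-C_1k}$ on $X\setminus F$. Then there is $q\in\PP_j$ such that
\[
q(y)=1,\qquad\|q\|_\infty\le\Lambda^b,\qquad
\Bigl(\int_{X\setminus F}|q|^2\,d\rho\Bigr)^{1/2}\le\Lambda^{-b-5},
\]
and $q$ vanishes at every point where $p$ vanishes to order at least $3dk$.
\end{lemma}

\begin{proof}
Put $\ell=m/(j-2)$, so that $1\le k\le\ell\le3k$. By Lemma \ref{lem:markov}, $3/4\le|p|\le5/4$ on $\BB(y,r_0)$. Let $0\le\chi\le1$ be a smooth function supported in this ball, equal to $1$ on $\BB(y,r_0/2)$, with $|\bar\partial\chi|\le C/r_0$. Apply Theorem \ref{thm:hor} with
\[
g=\bar\partial\chi,\qquad\psi(z)=\frac2\ell\log|p(z)|+2d\log|z-y|.
\]
Here $\int|g|^2e^{-\psi}\,dV\le Cr_0^{-2}$. The function $q=\chi-h$ is entire. Near $y$, the function $h$ is holomorphic and $|z-y|^{-2d}$ is not integrable. Hence $h(y)=0$ and $q(y)=1$. Since $|z-y|^{2d}\le C(1+|z|^2)^d$, we also have
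\begin{equation}\label{eq:L2}
\int_{\C^d}|q|^2\,|p|^{-2/\ell}(1+|z|^2)^{-d-2}\,dV\le Cr_0^{-2}.
\end{equation}

For large $|z|$, the mean value inequality on $\BB(z,|z|/2)$ and \eqref{eq:L2} give $|q(z)|=O(|z|^{m/\ell+2})$. As $m/\ell+2=j$, it follows that $q\in\PP_j$.

If $p$ vanishes at $w$ to order at least $3dk\ge d\ell$, then $|p(z)|^{-2/\ell}$ is bounded below by a multiple of $|z-w|^{-2d}$ near $w$. So \eqref{eq:L2} forces $q(w)=0$.

For $x\in X$ and $0<r\le1$, the mean value inequality on $\BB(x,r)$ gives
\begin{equation}\label{eq:mean}
|q(x)|\le Cr_0^{-1}r^{-d}\sup_{\BB(x,r)}|p|^{1/\ell}.
\end{equation}
Take $r=r_0$ and use Lemma \ref{lem:markov}. This yields $\|q\|_\infty\le\Lambda^b$, with a constant $b$ that does not depend on $C_1$.

For the last estimate we use a smaller radius. Let $x\in X\setminus F$ with $\dist(x,Z(p))>mr$. By \eqref{eq:factor}, $\sup_{\BB(x,r)}|p|\le3\Lambda^{-C_1k}$. So \eqref{eq:mean} gives $|q(x)|\le Cr_0^{-1}r^{-d}\Lambda^{-C_1/3}$. The remaining points of $X\setminus F$ have measure at most $Am^A(mr)^\alpha$. Hence
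\[
\int_{X\setminus F}|q|^2\,d\rho\le\Lambda^{2b}Am^A(mr)^\alpha+Cr_0^{-2}r^{-2d}\Lambda^{-2C_1/3}.
\]
First choose $r=\Lambda^{-a'}$, with a constant $a'$ so large that the first term is at most $\frac12\Lambda^{-2b-10}$. Then choose $C_1$ so large that the second term obeys the same bound.
\end{proof}

\subsection{The proof of Theorem \ref{thm:unc}}
Let $b$ and $C_1$ be as in Lemma \ref{lem:root}. Put $s=\lceil3dk\rceil$ and $M=\lceil\dim W/(4dk)^d\rceil$. Vanishing to order $s$ at one point amounts to $\binom{s-1+d}{d}\le s^d\le(4dk)^d$ linear conditions.

We choose $p_1,\dots,p_M\in W$ and $y_1,\dots,y_M\in X$ in turn. Since $(i-1)(4dk)^d<\dim W$ for $i\le M$, some nonzero $p_i\in W$ vanishes to order at least $s$ at $y_1,\dots,y_{i-1}$. Normalize it and choose $y_i$ so that $\|p_i\|_\infty=|p_i(y_i)|=1$. Let $q_i\in\PP_j$ be given by Lemma \ref{lem:root}. Then
\begin{equation}\label{eq:tri}
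q_i(y_i)=1,\qquad q_i(y_h)=0\quad(h<i).
\end{equation}

Give $\PP_j$ the norm $\|\cdot\|$ and $\C^M$ the Euclidean norm. Define
\[
Q:\C^M\to\PP_j,\quad Qu=\sum_iu_iq_i,\qquad
T:\PP_j\to\C^M,\quad Tq=(q(y_h))_{h\le M}.
\]
Since $M\le N\le\Lambda$, we have $\|Q\|\le\Lambda^{b+1}$ and $\|T\|\le\sqrt{MK(j)}\le\Lambda$. By \eqref{eq:tri}, $\det(TQ)=1$. The product of the singular values of $Q$ is therefore at least $\Lambda^{-M}$. By Lemma \ref{lem:sv}, some $M'\ge M/2$ of them are at least $\Lambda^{-b-3}$.

Thus there are orthonormal polynomials $e_1,\dots,e_{M'}\in\PP_j$, each of the form $Qu$ with $|u|\le\Lambda^{b+3}$. Each satisfies
\[
\Bigl(\int_{X\setminus F}|e_h|^2\,d\rho\Bigr)^{1/2}\le\Lambda^{b+3}\sqrt M\,\Lambda^{-b-5}\le\frac12.
\]
Consequently
\[
\frac38M\le\frac34M'\le\int_F\sum_{h=1}^{M'}|e_h|^2\,d\rho\le K(j)\rho(F).
\]
This proves the theorem. \qed

\section{The proof of Theorem \ref{thm:main}}\label{sec:main}

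\subsection{The upper bound}
Put $\eta=\Lambda^{-C_1k}$ and $n_*=3(4dk)^dK(j)$. For a subspace $W\subset\PP_m$, the set $F=\{x\in X:K_W(x)>\eta^2\}$ satisfies \eqref{eq:conc}, because $\|p\|\le\|p\|_\infty$. Theorem \ref{thm:unc} gives
\begin{equation}\label{eq:hit}
\rho\{K_W>\eta^2\}\ge\frac{\dim W}{n_*}\qquad\text{for every subspace }W\subset\PP_m.
\end{equation}

For a set $I$ of indices, consider the Hermitian form $S_I(p)=\sum_{i\in I}|p(x_i)|^2$ on $(\PP_m,\|\cdot\|)$. Let $\nu(I,\delta)$ be the number of its eigenvalues that are smaller than $\delta^2$. This number cannot increase when $I$ is enlarged.

\begin{lemma}\label{lem:block}
Fix the nodes with indices in $I$, and fix $0<\delta\le1$. Let $I'$ consist of $\lceil4n_*\rceil$ new indices. With probability at least $1/2$,
\begin{equation}\label{eq:success}
\nu\Bigl(I\cup I',\frac{\delta\eta^2}{3\Lambda^2}\Bigr)\le\frac34\,\nu(I,\delta).
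\end{equation}
\end{lemma}

\begin{proof}
Let $W$ be spanned by the eigenvectors of $S_I$ with eigenvalue smaller than $\delta^2$. Put $M=\dim W$ and $M_1=\lceil M/2\rceil$. We may assume $M\ge1$.

Examine new nodes one at a time, starting with $W_0=W$. When the current space is $W_i$, accept the node $x$ if $K_{W_i}(x)>\eta^2$. In that case put $z_{i+1}=x$ and $W_{i+1}=\{p\in W_i:p(x)=0\}$. Stop after $M_1$ acceptances. Until then $\dim W_i\ge M/2$, so by \eqref{eq:hit} each node is accepted with conditional probability at least $M/(2n_*)$. The expected number of nodes needed is at most $2n_*$. By Markov's inequality, $I'$ suffices with probability at least $1/2$. Assume that it does.

Let $Tp=(p(z_i))_{i\le M_1}$. Then $\|T\|\le\Lambda$ on $\PP_m$. Choose unit vectors $p_i\in W_{i-1}$ orthogonal to $W_i$. They are orthonormal, and
\[
|p_i(z_i)|=K_{W_{i-1}}(z_i)^{1/2}>\eta,\qquad p_i(z_h)=0\quad(h<i).
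\]
So the singular values of $T$ on their span have product at least $\eta^{M_1}$. By Lemma \ref{lem:sv}, there is a subspace $U\subset W$ with $\dim U\ge M/4$ on which $|Tp|\ge\eta^2\Lambda^{-1}\|p\|$.

Now let $p=p'+p''$ with $p'\in U$ and $p''\in W^\perp$, and suppose $S_{I\cup I'}(p)\le1$. Since $W$ is a spectral subspace of $S_I$, we have $\|p''\|\le1/\delta$. Hence $|Tp'|\le1+\Lambda/\delta$, and
\[
\|p\|\le\frac1\delta+\frac{\Lambda}{\eta^2}\Bigl(1+\frac\Lambda\delta\Bigr)\le\frac{3\Lambda^2}{\delta\eta^2}.
\]
The space $U\oplus W^\perp$ has codimension at most $3M/4$. The min--max principle gives \eqref{eq:success}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Split the indices into $t=\lfloor n/\lceil4n_*\rceil\rfloor$ blocks of size $\lceil4n_*\rceil$, with some indices left over. Start with $I=\emptyset$ and $\delta=1$, so that $\nu(I,\delta)=N$. Add the blocks to $I$ one by one. Call a block successful if \eqref{eq:success} holds. After a success, replace $\delta$ by $\delta\eta^2/(3\Lambda^2)$; otherwise keep $\delta$.

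Put $R=\lfloor\log N/\log(4/3)\rfloor+1\le C\log m$. After $R$ successes, $\nu(I,\delta)=0$ with $\delta=(\eta^2/(3\Lambda^2))^R$. Then
\[
\kappa_2\le\frac{\sqrt n}{\delta}\le\sqrt n\exp(CkL\log m).
\]
By \eqref{eq:rel}, the other two condition numbers obey a bound of the same form.

The hypothesis on $n$ ensures $t\ge4R$. By Lemma \ref{lem:block}, the number of successes dominates a binomial variable with parameters $t$ and $1/2$. By Hoeffding's inequality, it is smaller than $t/4$ with probability at most $e^{-t/8}$. Since $t\ge cn/(k^dK(j))$, the proof is complete.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and (iii)]
Choose $p\in\PP_j$ and $y\in X$ with $\|p\|_\infty=|p(y)|=1$ and $\|p\|^2=1/K(j)$. The set $F=\{x\in X:|p(x)|>1/2\}$ has $\rho(F)\le4/K(j)$. For a constant $0<c_0\le1$ fixed below, put
\[
i=\lfloor k/2\rfloor,\qquad s=\lfloor c_0k/L\rfloor,\qquad H=\frac{(c_0k/L)^d}{d!}\le\dim\PP_s.
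\]

Suppose that fewer than $H$ nodes lie in $F$. Then some $q\in\PP_s$ with $\|q\|_\infty=1$ vanishes at all of them. The polynomial $f=p^iq$ has degree at most $m$, and $\|f\|_{n,\infty}\le2^{-i}$.

To bound $\|f\|_\infty$ from below, let $D=1+\operatorname{diam}X$. Apply Lemma \ref{lem:markov} to $f$ and to $p$, and \eqref{eq:BW} to $q$. We get
\[
\|f\|_\infty\ge\frac12\sup_{\BB(y,r_0)}|f|\ge\frac12\Bigl(\frac34\Bigr)^i\Bigl(\frac{r_0}{D}\Bigr)^s.
\]
Since $\log(D/r_0)\le CL$, we can fix $c_0$ so that $s\log(D/r_0)\le k/20$. For large $k$ this gives
\[
B(n,m)\ge\tfrac12(3/2)^ie^{-k/20}\ge e^{k/10}.
\]
As $k\ge CL$, it follows from \eqref{eq:rel} that $\kappa\ge e^{k/20}$.

The number of nodes in $F$ has mean $\mu\le4n/K(j)$. By Markov's inequality it reaches $H$ with probability at most $\mu/H$, which proves (iii). For independent nodes, the Chernoff bound gives probability at most $(e\mu/H)^H$. This is at most $e^{-H}$ when the constant $c$ in the hypothesis is small, which proves (ii).
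\end{proof}

\section{The proof of Theorem \ref{thm:convex}}\label{sec:convex}

In this section constants depend only on $d$. The problem is affinely invariant. By John's theorem we may assume that $X$ contains the unit ball and lies in the ball of radius $d$ about the origin.

For $0<r\le1/2$ put $X_r=(1-r^2)X$. Chebyshev's extremal inequality on the segments $[0,y]$, $y\in X$, gives
\begin{equation}\label{eq:cheb}
\|p\|_\infty\le\Bigl(\frac{1+r}{1-r}\Bigr)^m\max_{X_r}|p|\le e^{3mr}\max_{X_r}|p|\qquad(p\in\PP_m).
\end{equation}

\subsection{Local coordinates}
We write $|\zeta|_\infty=\max_i|\zeta_i|$.

\begin{lemma}\label{lem:chart}
For each $x\in X_r$ there is an invertible affine map $\Phi$ with real coefficients and $\Phi(0)=x$ that has the following properties.
\begin{enumerate}
\item[(a)] $|\Phi^{-1}(y)|_\infty\le|y-x|/r^2$ for $y\in\R^d$.
\item[(b)] If $\zeta\in\C^d$ and $|\zeta|_\infty\le1/(2d)$, then $\operatorname{Re}\Phi(\zeta)\in X$, and $|p(\Phi(\zeta))|\le e^{r\deg p}\|p\|_\infty$ for every polynomial $p$.
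\item[(c)] There is a polynomial $P$ of degree at most $C_2/r$, where $C_2\ge1$ is a constant, such that $P(x)=1$ and
\[
|P(\Phi(\zeta))|\le C\prod_{i=1}^d(1+|\zeta_i|)^{-1}\qquad\text{whenever }\Phi(\zeta)\in X.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a unit vector $\xi$, let $s_\xi(y)=\max_{z\in X}\xi\cdot z-\xi\cdot y$. A real point $y$ lies in $X$ exactly when $s_\xi(y)\ge0$ for all $\xi$. For $y\in X$ we have $s_\xi(y)\le2d$ and
\begin{equation}\label{eq:slack}
s_\xi(ty)\ge ts_\xi(y)+1-t\qquad(0\le t\le1).
\end{equation}
In particular $s_\xi(x)\ge r^2$.

Choose unit vectors $\xi_1,\dots,\xi_d$ that maximize the absolute determinant of the vectors $\xi_i/\sqrt{s_{\xi_i}(x)}$. Let $w_1,\dots,w_d$ be the basis dual to these vectors. By Cramer's rule, $|\xi\cdot w_i|\le\sqrt{s_\xi(x)}$ for every unit $\xi$. Define $\Phi(\zeta)=x+r\sum_i\zeta_iw_i$. If $y=\Phi(\zeta)$, then
\begin{equation}\label{eq:coord}
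\zeta_i=\frac{\xi_i\cdot(y-x)}{r\sqrt{s_{\xi_i}(x)}}.
\end{equation}
This gives (a).

For (b), write $\Phi(\zeta)=y+\mathrm iv$ with $y,v$ real. Both $|\xi\cdot(y-x)|$ and $|\xi\cdot v|$ are at most $\frac r2\sqrt{s_\xi(x)}\le\frac12s_\xi(x)$. Hence $s_\xi(y)\ge s_\xi(x)/2$. It follows that $y\in X$ and $|\xi\cdot v|\le r\sqrt{s_\xi(y)}$. Consider the ellipse
\[
\Gamma(\omega)=t(\omega)\,y+\frac{\sin\omega}{\sinh r}\,v,\qquad
t(\omega)=\frac12\Bigl(1+\frac{\cos\omega}{\cosh r}\Bigr).
\]
For real $\omega$ we have $4t(1-t)\ge\sin^2\omega$. So \eqref{eq:slack} and the arithmetic--geometric mean inequality give $s_\xi(ty)\ge|\sin\omega|\sqrt{s_\xi(y)}$. Therefore $\Gamma(\omega)\in X$. The trigonometric polynomial $p\circ\Gamma$ has degree at most $\deg p$, and it is bounded by $\|p\|_\infty$ on the real line. At $\omega=\mathrm ir$ it is thus bounded by $e^{r\deg p}\|p\|_\infty$. Since $\Gamma(\mathrm ir)=y+\mathrm iv$, this proves (b).

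For (c), fix $i$ and put $u=s_{\xi_i}(y)$ and $u_0=s_{\xi_i}(x)$, where $y=\Phi(\zeta)\in X$. Write $u=2d(1-\cos\vartheta)$ with $0\le\vartheta\le\pi/2$, and let $\vartheta_0$ correspond to $u_0$. Then $\vartheta_0\asymp\sqrt{u_0}\ge r$. So there is an integer $\nu\in[1/r,C/r]$ with $|\sin\nu\vartheta_0|\ge1/2$. The function $T(u)=\cos\nu\vartheta$ is a polynomial of degree $\nu$ in $u$, and $|T'(u_0)|\ge c/(r\sqrt{u_0})$. By \eqref{eq:coord}, $|u-u_0|=r\sqrt{u_0}\,|\zeta_i|$. Also
\[
|T(u)-T(u_0)|\le\min\bigl(2,\,C\nu|\sqrt u-\sqrt{u_0}|\bigr)\le C\min(1,|\zeta_i|).
\]
Hence the polynomial
\[
g_i(y)=\frac{T(u)-T(u_0)}{(u-u_0)T'(u_0)}
\]
satisfies $g_i(x)=1$ and $|g_i(y)|\le C/(1+|\zeta_i|)$. Take $P=g_1\cdots g_d$.
\end{proof}

We write $\Phi_x$ for this map and $J(x)$ for the absolute value of its Jacobian.

\subsection{The upper bound}
Let $r=C_2/j\le1/2$. The polynomial $P$ of Lemma \ref{lem:chart}(c) lies in $\PP_j$ and satisfies $\|P\|^2\le CJ(x)$. Since $P(x)=1$, we get $J(x)\ge c/K(j)$ for all $x\in X_r$.

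Put $\varepsilon=1/(16ed^2)$ and $I=[-\varepsilon,\varepsilon]^d$. Let $\mathcal N\subset X_r$ be an $\varepsilon r^2$-net of $X_r$ with at most $m^C$ points. By Lemma \ref{lem:chart}, the cells $\Phi_x(I)$, $x\in\mathcal N$, cover $X_r$ and lie in $X$. Each has $\rho$-measure at least $c/K(j)$.

Let $D=\lceil4mr\rceil+3\le Ck$. Consider the following event: for every $x\in\mathcal N$, every real $Q\in\PP_D$ and every $t>0$, if the set $\{\zeta\in I:|Q(\zeta)|\ge t\}$ fills at least half of $I$, then its image under $\Phi_x$ contains a node.

These sets form a class whose VC dimension is at most $V=\binom{2D+d}{d}\le Ck^d$. By \cite{BEHW}, $n'\ge\max(V,16)$ independent uniform points in $I$ miss some set of the class that fills half of $I$ with probability at most $2(2en'/V)^V2^{-n'/4}$. This is at most $e^{-cn'}$ when $n'\ge CV$. By the Chernoff bound, a given cell receives at least $cn/K(j)$ nodes, except with probability $e^{-cn/K(j)}$. Conditionally on their number, these nodes are independent and uniform in the cell. A union bound over $\mathcal N$ and the hypothesis on $n$ show that the event has probability at least $1-e^{-cn/K(j)}$. Assume that it occurs.

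In the definition of $B(n,m)$ it suffices to consider real polynomials: multiply by a unimodular constant and take the real part. So let $p\in\PP_m$ be real with $\|p\|_\infty=1$. By \eqref{eq:cheb}, there is $x\in\mathcal N$ such that $f=p\circ\Phi_x$ satisfies $\max_I|f|\ge e^{-3mr}$. Let $Q$ be the Taylor polynomial of $f$ at $0$ of degree $D$, and put $t=(8d)^{-D}e^{-3mr}$. By Lemma \ref{lem:chart}(b) and Cauchy's estimate,
\[
\max_I|f-Q|\le e^{mr}(2d\varepsilon)^D\le t/8.
\]
In particular $\max_I|Q|\ge\frac78e^{-3mr}$.

The Remez inequality of \cite{BG} states that $\max_I|Q|\le(8d)^D\sup_G|Q|$ whenever $G\subset I$ fills at least half of $I$. Therefore $\{|Q|\ge t/2\}$ fills at least half of $I$. Its image contains a node, and at that node $|p|\ge t/4$. Thus $B(n,m)\le4/t\le e^{Ck}$. This proves (i).

\subsection{The lower bound}
Now let $r=1/j$. Take $p\in\PP_j$ with $\|p\|_\infty=1$ and $\|p\|^2=1/K(j)$. By \eqref{eq:cheb}, $|p(x)|\ge e^{-3}$ for some $x\in X_r$. Let $\Phi$ and $P$ be given by Lemma \ref{lem:chart} at this point.

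By part (b) of that lemma and Cauchy's estimate, there is a cube $I'=[-c,c]^d$ such that $\Phi(I')\subset X$, and $|p|\ge e^{-4}$ and $|P|\ge3/4$ on $\Phi(I')$. The bound on $p$ gives $J(x)\le C/K(j)$.

If $q\in\PP_s$ and $\max_{\Phi(I')}|q|=1$, then Chebyshev's inequality on lines through the origin gives
\[
|q(\Phi(\zeta))|\le\bigl(C_3(1+|\zeta|_\infty)\bigr)^s\qquad(\zeta\in\R^d).
\]
By Lemma \ref{lem:chart}(c), there is a constant $R$ such that
\[
C_3(1+|\zeta|_\infty)\,|P(\Phi(\zeta))|^2\le\tfrac14\qquad\text{if }\Phi(\zeta)\in X\text{ and }|\zeta|_\infty>R.
\]
The set $F=X\cap\Phi([-R,R]^d)$ has $\rho(F)\le C/K(j)$.

Put $s=\lfloor k/(3C_2)\rfloor$. If $n\le ck^dK(j)$ with $c$ small, the Chernoff bound shows that $F$ contains fewer than $\dim\PP_s$ nodes, except with probability $e^{-ck^d}$. In that case choose $q\in\PP_s$ vanishing at these nodes, normalized as above. Then $f=P^{2s}q$ has degree at most $m$, and
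\[
\|f\|_{n,\infty}\le4^{-s},\qquad\|f\|_\infty\ge(9/16)^s.
\]
Hence $B(n,m)\ge(9/4)^s\ge e^{ck}$. This proves (ii). \qed

\section{The proof of Corollary \ref{cor:power} and Theorem \ref{thm:imp}}\label{sec:imp}

\begin{proof}[Proof of Corollary \ref{cor:power}]
In all three cases $L=O(\log m)$ and $\log n=O(\log m)$.

For (a), note that $0<\beta<\tau$. For small $\varepsilon>0$, take $j=\lceil n^{\tau-\beta\mp\varepsilon}\rceil$. Then
\[
k=n^{\beta\pm\varepsilon+o(1)},\qquad k^dK(j)=n^{1\mp\varepsilon(\theta-d)+o(1)}.
\]
Apply Theorem \ref{thm:main}(i) with the upper signs and Theorem \ref{thm:main}(ii) with the lower signs. The failure probabilities are summable in $n$. The Borel--Cantelli lemma gives (a).

In (b) and (c) we have
\[
k^dK(j)\asymp n(\lambda/k)^{\theta-d}.
\]
For (b), choose $j$ so that $k$ is within a factor $2$ of a large multiple of $\lambda(\log m)^{1/(\theta-d)}$, and apply Theorem \ref{thm:main}(i). Then choose $j$ so that $k$ is within a factor $2$ of a small multiple of $\lambda(\log m)^{-d/(\theta-d)}$, and apply Theorem \ref{thm:main}(ii). For large $m$, the assumed range of $n$ allows both choices with $3\le j\le m$. It also gives $(k/L)^d/\log m\to\infty$ for the second choice.

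For (c), apply the two parts of Theorem \ref{thm:convex}, with $k$ comparable to a large and to a small multiple of $\lambda$. The condition $n\ge Cm^d$ makes $j$ large. The condition $\lambda\ge C\log m$ absorbs the factors in \eqref{eq:rel}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:imp}]
For (i) we use the reduction to $B(n,m)$ from \cite{PTK}. Lemma \ref{lem:markov} and \eqref{eq:BW} give $\|p\|_E\le e^{Cm\log m}\|p\|_\infty$ for $p\in\PP_m$. Take $m=\lfloor n^\tau/(\log n)^2\rfloor$. For large $n$, condition \eqref{eq:acc} then implies
\[
\|p-\phi_n(p)\|_\infty\le\tfrac12\|p\|_\infty\qquad(p\in\PP_m).
\]
In particular $\phi_n(0)=0$. Taking $f=0$ and small multiples of $p$ for $h$ in the definition of the condition number, we obtain $\kappa_\infty(\phi_n)\ge B(n,m)/2$. Corollary \ref{cor:power}(a) gives (i).

For (ii), enclose $X$ in a finite union of real cubes contained in the interior of $E$. Siciak's extension of the Bernstein--Walsh theorem \cite{Sic}, together with the uniform boundedness principle, gives $M_0$ and $\sigma_0>1$ such that
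\[
\min_{p\in\PP_m}\|f-p\|_\infty\le M_0\sigma_0^{-m}\|f\|_E\qquad(f\in\mathcal B(E)).
\]
Take $m=\lceil2n^\tau\log\sigma/\log\sigma_0\rceil$. Since $P_m^n$ fixes $\PP_m$,
\[
\|f-P_m^n(f)\|_\infty\le(1+\kappa_\infty)M_0\,\sigma^{-2n^\tau}\|f\|_E.
\]
By Corollary \ref{cor:power}(a), $\log\kappa_\infty=n^{\beta+o(1)}$ almost surely. As $\beta<\tau$, condition \eqref{eq:acc} holds for large $n$.

A convex body contains a real cube, so in that case $\|p\|_E\le C^m\|p\|_\infty$. We may then take $m=\lfloor cn^\tau\rfloor$ in the proof of (i). In both parts $\lambda\asymp n^\beta$, and Corollary \ref{cor:power}(c) gives the improved bounds.
\end{proof}

\section{Examples}\label{sec:ex}

The table lists measures with $K(m)\asymp m^\theta$. The first row is classical. The second follows from it, because $\PP_m$ lies between the tensor-product spaces of degrees $\lfloor m/d\rfloor$ and $m$. The remaining rows concern the uniform measure, and their exponents are taken from \cite{DP,DC}.

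\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcc}
\hline
Measure & $\theta$ & $\lambda$\\
\hline
Jacobi weight on $[-1,1]$, $\gamma>-\frac12$ & $2(1+\gamma)$ & $(m^{2(1+\gamma)}/n)^{1/(1+2\gamma)}$\\
Product of Jacobi weights, $\gamma_i>-\frac12$ & $2\sum_i(1+\gamma_i)$ & $(m^\theta/n)^{1/(\theta-d)}$\\
Convex polytope & $2d$ & $m^2/n^{1/d}$\\
Bounded domain with $C^2$ boundary & $d+1$ & $m^{d+1}/n$\\
Unit ball of $\ell_p^d$, $1\le p\le2$ & $2+2(d-1)/p$ & $(m^\theta/n)^{1/(\theta-d)}$\\
\hline
\end{tabular}
\end{center}

In the ranges of Corollary \ref{cor:power}, $\log\kappa$ is of order $\lambda$ up to logarithmic factors, and up to constants for the uniform measure on a convex body. For example, accuracy $\sigma^{-n^\tau}$ from uniform random samples requires $\log\kappa_\infty\ge cn^{2\tau-1/d}$ on the cube. On a smooth domain, convex or not, it requires $\log\kappa_\infty\ge n^{(d+1)\tau-1-o(1)}$. Least squares attains both exponents throughout the range $1/\theta<\tau<1/d$.

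\end{document}
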